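\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\KL}{KL}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Was}{\mathcal{W}_2}

\title{\bf Reconstruction of Sparse Graphs at a Single Node\\ from Logarithmically Many Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In wave equation clustering, each node of a graph records its own displacement and extracts a cluster label by dynamic mode decomposition (DMD). We ask how much of the graph itself is contained in this record. Let $h$ be the number of Laplacian modes that a given node cannot observe. For every connected graph with $N$ nodes, bounded degree and bounded integer weights, we show that $O(\log N)$ runs of the unmodified wave protocol let that node reconstruct the \emph{entire} Laplacian, up to relabeling, with $O(h)$ incorrect rows. The node is not told the initial values of the other nodes. If $h=0$, the reconstruction is exact, even among cospectral graphs. Both $\log N$ and $h$ are optimal up to constant factors. For real weights in a bounded range and $h=0$, $O(\log N)$ runs give all but an $\varepsilon$ fraction of the rows to accuracy $\varepsilon$. These results depend on the uniform initialization used by the protocol and fail for Gaussian initial values. They are statistical guarantees: the data are exact and the computation is unrestricted.
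\end{abstract}

\section{Introduction}
The agents of a sensor, robotic or social network usually know their own links and little else. Decentralized algorithms allow them to compute global quantities without assembling the graph in one place. The signals that such an algorithm generates may, however, carry much more than the quantity being computed. How much more they carry matters for network monitoring, and also for networks whose topology is meant to stay private.

Sahai, Speranzon and Banaszuk~\cite{ssb} clustered a graph by evolving a wave from random initial values and letting each node analyze its own time series. Zhu, Klus and Sahai~\cite{zks} replaced the Fourier transform in this method by a local dynamic mode decomposition (DMD), which returns exact frequencies and amplitudes from $4N$ snapshots. Klus and Zhu~\cite{kz} gave the observability condition under which one node obtains the whole spectrum, and hence properties such as bipartiteness; see also~\cite{mh}. The spectrum does not determine the graph~\cite{gm}. The amplitudes appear to add little, since each is one eigenvector entry multiplied by an unknown random number.

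In this work, we show that a few vectors of amplitudes suffice to reconstruct the graph. The initial state in~\cite{zks} is uniform on a cube, so the amplitudes are a linear image of that cube. Learning such an image is the classical problem of independent component analysis (ICA)~\cite{comon,fjk}, which in general needs at least of order $N$ samples~\cite{ay}. We prove that the statistical distance between the signals of two graphs dominates the squared distance between their Laplacians, up to the number of unobserved modes. The constant does not depend on $N$, on eigenvalue gaps, or on how faint the observed modes are. As a result, $O(\log N)$ runs are enough. To our knowledge, no earlier result reconstructs general sparse graphs from so few unforced trajectories of one node.

Section~\ref{sec:main} develops the reconstruction method and its guarantees. Section~\ref{sec:examples} gives examples that yield matching lower bounds. Section~\ref{sec:comparison} compares the results with existing methods, and Section~\ref{sec:conclusion} concludes.

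\section{Single node approach}\label{sec:main}

\subsection{Graphs and error measures}
Let $\mathfrak{G}(N,\Delta,w)$, with $N\ge2$ and $\Delta\le N$, be the set of connected undirected graphs on $\{1,\dots,N\}$, without loops, in which each node has at most $\Delta$ neighbors and all edge weights lie in $[1,w]$. Let $\mathfrak{G}_{\mathbb Z}(N,\Delta,w)$ consist of those with integer weights. The case $w=1$ gives unweighted graphs. If $W$ is the weighted adjacency matrix and $D$ is the diagonal matrix of its row sums, the Laplacian of~\cite{zks} is
\[
L=I-P,\qquad P=D^{-1}W .
\]
It is diagonalizable, with spectrum in $[0,2]$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The row sums of $P$ equal one and its column sums are at most $\Delta$, so $\|P\|\le\sqrt\Delta$.

Node $1$ is the \emph{listener}. It knows $N$, $\Delta$ and $w$. Renaming the other nodes does not affect the law of its signal, so we measure errors by
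\[
d(\G,\G')=\min_\Pi\|L-\Pi^TL'\Pi\|_F,\qquad
\rho(\G,\G')=\min_\Pi\#\{\text{nonzero rows of }L-\Pi^TL'\Pi\},
\]
where $\Pi$ ranges over the permutation matrices that fix node $1$. Both vanish exactly when the graphs agree up to such a relabeling and a common factor in the weights.

\subsection{Wave equation and local DMD}
Fix a known wave speed $0<c<\sqrt2$. In a \emph{run} of the protocol~\cite[Algorithm~2]{zks}, the entries of $u(0)$ are independent and uniform on $[0,1]$, $u(-1)=u(0)$, and
\begin{equation}\label{eq:wave}
u(t)=2u(t-1)-u(t-2)-c^2Lu(t-1).
\end{equation}
The listener records only $u_1(0),\dots,u_1(4N-1)$. Different runs are independent. Throughout,
\[
x=\sqrt3\,(2u(0)-\mathbf 1)
\]
is uniform on the cube $[-\sqrt3,\sqrt3]^N$, so that $\E x=0$ and $\E xx^T=I$.

Let $E_\lambda$ be the spectral projectors of $L$ and put $f_\lambda=e_1^TE_\lambda$. The \emph{audible spectrum} and the number of \emph{hidden modes} are
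\[
\Lambda=\{\lambda: f_\lambda\neq0\},\qquad h=N-|\Lambda| .
\]
Let $F$ be the $(N-h)\times N$ matrix with rows $f_\lambda$, $\lambda\in\Lambda$. These rows sum to $e_1^T$ and are left eigenvectors for distinct eigenvalues. Thus $F$ has full row rank, its rows span the same space as the vectors $e_1^TP^t$, $t\ge0$, and
\begin{equation}\label{eq:intertwine}
FP=TF,\qquad T=\diag(1-\lambda)_{\lambda\in\Lambda}.
\end{equation}
We have $h=0$ exactly when no eigenvector of $L$ vanishes at the listener. This is the localizability condition of~\cite{kz} for $L$.

\begin{lemma}\label{lem:dmd}
Almost surely, local DMD on the record of one run yields $\Lambda$ and the amplitude vector $y=Fx$. Conversely, $\Lambda$ and $y$ determine $u_1(t)$ for all $t$.
\end{lemma}

\begin{proof}
Define $\omega_\lambda\in[0,\pi)$ by $\cos\omega_\lambda=1-c^2\lambda/2$. Solving \eqref{eq:wave} on each eigenspace and using $L\mathbf 1=0$ gives
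\[
\sqrt3\,(2u_1(t)-1)=\sum_{\lambda\in\Lambda}y_\lambda\,
\frac{\cos((t+\frac12)\omega_\lambda)}{\cos(\omega_\lambda/2)} .
\]
Almost surely all $y_\lambda$ are nonzero. The right side is then a sum of fewer than $2N$ distinct exponentials with nonzero coefficients. By~\cite[Lemma~2]{zks}, the nonzero DMD eigenvalues computed from its $2N\times2N$ delay matrices are the numbers $e^{\pm i\omega_\lambda}$. The coefficients follow from a Vandermonde system.
\end{proof}

\subsection{Linear images of the cube}
For probability densities $p,p'$, the Bhattacharyya distance is
\[
\beta(p,p')=-\log\int\sqrt{pp'} .
\]
If $y^1,\dots,y^R$ are independent with density $p$, Markov's inequality for the square root of the likelihood ratio gives
\begin{equation}\label{eq:markov}
\mathbb P\Big(\prod_{r=1}^R\frac{p'(y^r)}{p(y^r)}\ge e^{-t}\Big)\le e^{t/2-R\beta(p,p')}.
\end{equation}

We write $\Was$ for the quadratic Wasserstein distance and $\KL$ for relative entropy, applied to random vectors through their laws. Talagrand's inequality~\cite{tal} states that $\Was^2\le2\KL$ when the reference measure is standard Gaussian, in any dimension. Let $\Phi$ be the normal distribution function. Applied to each coordinate, the map $s\mapsto\sqrt3(2\Phi(s)-1)$ is a bijection onto the open cube that carries the Gaussian measure to the law of $x$. Its squared Lipschitz constant is $6/\pi<2$. Hence, for every random vector $z$,
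\begin{equation}\label{eq:T2}
\Was(z,x)^2\le4\KL(z\,\|\,x).
\end{equation}

The next two lemmas are quantitative forms, for the cube, of the identifiability theorem of ICA~\cite{comon}. The first uses a contrast function, as is customary in ICA.

\begin{lemma}\label{lem:rotation}
For every orthogonal matrix $Q$ there is a signed permutation matrix $\Pi$ with
\[
\|Q-\Pi\|_F\le161\,\Was(Qx,x).
\]
\end{lemma}

\begin{proof}
Put $q=N-\sum_{k,l}Q_{kl}^4$ and $m_k=\max_lQ_{kl}^2$, so that $\sum_k(1-m_k)\le q$. The rows with $m_k>1/2$ attain their maxima in distinct columns. Assign these columns to them, and distribute the other columns among the other rows. Choosing signs to agree with the entries of $Q$ defines $\Pi$. Row $k$ of $Q-\Pi$ has squared norm $2-2\sqrt{m_k}\le2(1-m_k)$ if $m_k>1/2$, and at most $2\le4(1-m_k)$ otherwise. Thus $\delta=\|Q-\Pi\|_F$ satisfies $\delta^2\le4q$. Replacing $Q$ by $\Pi^TQ$ changes neither $q$ nor $s=\Was(Qx,x)$, so we may assume $\Pi=I$.

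For $|t|<\pi$, the function $\sinc t=(\sin t)/t$ satisfies $\log\sinc t=-\sum_{n\ge1}c_nt^{2n}$, with all $c_n>0$ and $c_2=1/180$. For a unit vector $\theta$ we obtain
\[
\E\cos(\theta^Tx)=\sinc(\sqrt3)\exp\Big(\sum_{n\ge2}c_n3^n\Big(1-\sum_l\theta_l^{2n}\Big)\Big)
\ge\E\cos x_1+\frac1{40}\Big(1-\sum_l\theta_l^4\Big),
\]
since $\E\cos x_1=\sinc\sqrt3>1/2$. Let $g(v)=\sum_k\big(\cos((Qv)_k)-\cos v_k\big)$. Applying the last inequality to the rows of $Q$ and of $Q^T$ gives
\[
\E g(x)\ge q/40,\qquad \E g(Q^Tx)\le-q/40 .
\]
With the sine taken entrywise,
\[
\nabla g(x)=Q^T(\sin x-\sin Qx)+(I-Q^T)\sin x .
\]
Both $x$ and $\sin x$ have independent centered entries of variance at most one. Each of the two terms therefore has $L^2$ norm at most $\delta$. The Hessian of $g$ has norm at most $2$ everywhere. Take a copy $x'$ of $Q^Tx$ with $\E\|x-x'\|^2=s^2$. Taylor's formula yields
\[
\frac{\delta^2}{80}\le\frac q{20}\le\E[g(x)-g(x')]\le2\delta s+s^2,
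\]
which implies $\delta\le161s$.
\end{proof}

The matrix $F$ can be very ill-conditioned, and it has a kernel when $h>0$. The next lemma handles both difficulties at the price of a correction of small rank.

\begin{lemma}\label{lem:images}
Let $F,F'$ be any $(N-h)\times N$ matrices of full row rank, and let $\beta$ be the Bhattacharyya distance between the laws of $Fx$ and $F'x$. There are $N\times N$ matrices $S,S_0$ and a signed permutation matrix $\Pi$ such that
\[
F=F'S,\qquad\rank(S-S_0)\le32\beta,\qquad\|S_0-\Pi\|_F^2\le C_1(\beta+h),
\]
where $C_1=2\cdot10^6$.
\end{lemma}

\begin{proof}
The densities $p,p'$ of $Fx,F'x$ are positive near the origin, so $\beta<\infty$. The probability density $\nu=e^\beta\sqrt{pp'}$ satisfies
\[
\KL(\nu\|p)+\KL(\nu\|p')=2\beta .
\]
Let $z$ have density $v\mapsto(\nu/p)(Fv)$ with respect to the law of $x$. Then $Fz$ has density $\nu$ and $\KL(z\|x)=\KL(\nu\|p)$. Define $z'$ in the same way from $F'$. Since $Fz$ and $F'z'$ have the same law, we can couple $z$ and $z'$ so that $Fz=F'z'$. By \eqref{eq:T2}, the distances $s=\Was(z,x)$ and $s'=\Was(z',x)$ satisfy
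\[
s^2+s'^2\le8\beta,\qquad s+s'\le4\sqrt\beta .
\]

The matrix $B=(\E zz^T)^{1/2}$ is invertible because $z$ has a density. Put $\xi=B^{-1}z$, so that $\E\xi\xi^T=I$. In any coupling with $x$, the matrix $\E\xi x^T$ has norm at most one by the Cauchy--Schwarz inequality. Therefore
\[
\E\|z-x\|^2=\tr B^2+N-2\tr(B\,\E\xi x^T)\ge\|B-I\|_F^2 .
\]
This gives $\|B-I\|_F\le s$, a form of Gelbrich's bound~\cite{gel}. Since $\E\|z-\xi\|^2=\|B-I\|_F^2$, we also have $\Was(\xi,x)\le2s$. Define $B'$ and $\xi'$ likewise.

Taking second moments in $FB\xi=F'B'\xi'$ shows that the rows of $FB$ and of $F'B'$ have the same Gram matrix. Hence $FB=F'B'Q$ for some orthogonal $Q$. It follows that $Q\xi-\xi'$ lies in the kernel of $F'B'$, which has dimension $h$. The orthogonal projections of $Q\xi$ and $\xi'$ onto this kernel each have $L^2$ norm $\sqrt h$, so $Q\xi-\xi'$ has $L^2$ norm at most $2\sqrt h$. Thus
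\[
\Was(Qx,x)\le2s+2\sqrt h+2s'\le8\sqrt\beta+2\sqrt h .
\]

Choose $\Pi$ by Lemma~\ref{lem:rotation} and put $S=B'QB^{-1}$, so that $F=F'S$. At most $4s^2\le32\beta$ eigenvalues of $B$ are below $1/2$. Replace them by $1$ to obtain $B_0$, and put $S_0=B'QB_0^{-1}$. This gives the rank bound. Moreover $\|B_0^{-1}\|\le2$ and $\|B_0^{-1}-I\|_F\le2s$. From
\[
S_0-\Pi=(B'-I)QB_0^{-1}+Q(B_0^{-1}-I)+(Q-\Pi)
\]
we obtain
\[
\|S_0-\Pi\|_F\le2s'+2s+161(8\sqrt\beta+2\sqrt h)\le1296\sqrt\beta+322\sqrt h .
\]
The claim follows because $1296^2+322^2<C_1$.
\end{proof}

\subsection{Reconstruction of the graph}
By Lemma~\ref{lem:dmd}, one run rules out every graph with the wrong audible spectrum. The remaining graphs are separated by the following inequality. The scale factor $\gamma$ is needed only for real weights.

\begin{prop}\label{prop:key}
Let $\G,\G'\in\mathfrak G(N,\Delta,w)$ have the same audible spectrum, and hence the same $h$. Let $\gamma>0$, and let $\beta$ be the Bhattacharyya distance between the laws of $Fx$ and $\gamma F'x$. Then, with $C_0=10^8$,
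\[
d(\G,\G')^2\le C_0\Delta(\beta+h).
\]
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:images} to $F$ and $\gamma F'$, and put $t^2=C_1(\beta+h)$. We first arrange that $\Pi_{11}=\pm1$. Summing the rows of $F=\gamma F'S$ shows that the first row of $S$ is $e_1^T/\gamma$. If $t<1$, then $32\beta<1$ and $S=S_0$. The first row of $\Pi$ is then at distance less than one from $e_1^T/\gamma$, so it equals $\pm e_1^T$. If $t\ge1$, exchange two rows of $\Pi$ if necessary, which moves $\Pi$ by $2\le2t$ in Frobenius norm. In both cases $\|S_0-\Pi\|_F\le3t$.

The matrix $T$ in \eqref{eq:intertwine} is the same for both graphs, so
\[
\gamma F'(SP-P'S)=FP-TF=0 .
\]
Hence $\rank(SP-P'S)\le h$. Write $M=\Pi P-P'\Pi$ as $M_1+M_2$, where $M_1=S_0P-P'S_0$. Then
\[
\rank M_1\le h+64\beta,\qquad\|M_2\|_F\le6t\sqrt\Delta,\qquad\|M\|\le2\sqrt\Delta .
\]
If $U$ is the orthogonal projector onto the range of $M_1$, then
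\[
\|M\|_F^2=\|UM\|_F^2+\|(I-U)M_2\|_F^2\le4\Delta(h+64\beta)+36\Delta t^2\le C_0\Delta(\beta+h).
\]
Finally, $\|M\|_F=\|P-\Pi^TP'\Pi\|_F$. Since $P$ and $P'$ are entrywise nonnegative, removing the signs from $\Pi$ cannot increase this norm.
\end{proof}

For integer weights, the listener maximizes the likelihood as in Algorithm~\ref{alg}. If $h=0$, this selects the candidate whose parallelepiped $F'[-\sqrt3,\sqrt3]^N$ has least volume among those that contain all the amplitude vectors.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\For{$r=1,\dots,R$}
\State Take part in a run of \eqref{eq:wave} and record $u_1(0),\dots,u_1(4N-1)$.
\State Compute $\Lambda$ and $y^r$ by local DMD.
\EndFor
\State For each $\G'\in\mathfrak G_{\mathbb Z}(N,\Delta,w)$ with audible spectrum $\Lambda$, let $p_{\G'}$ be the density of $F'x$.
\State Return a graph $\hat\G$ that maximizes $\prod_rp_{\G'}(y^r)$.
\end{algorithmic}
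\caption{Reconstruction of the graph at node $1$}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:integer}
Let $\G\in\mathfrak G_{\mathbb Z}(N,\Delta,w)$, $0<\eta<1$ and $A=C_0\Delta^5w^4$. If
\[
R\ge2A\big((\Delta+1)\log(Nw)+\log(2/\eta)\big),
\]
then Algorithm~\ref{alg} achieves $\rho(\G,\hat\G)\le2Ah$ with probability at least $1-\eta$. In particular, if $h=0$, it recovers the Laplacian exactly, up to relabeling.
\end{theorem}

\begin{proof}
The entries of $P$ and $P'$ are fractions with denominators at most $\Delta w$. Unequal entries thus differ by at least $(\Delta w)^{-2}$. For a candidate $\G'$ with $\rho(\G,\G')=k$ and $\beta=\beta(p_\G,p_{\G'})$, Proposition~\ref{prop:key} gives
\[
k\le(\Delta w)^4d(\G,\G')^2\le A(\beta+h).
\]
If $k>2Ah$, then $\beta\ge k/(2A)$. By \eqref{eq:markov}, this candidate has likelihood at least that of $\G$ with probability at most $e^{-Rk/(2A)}$.

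The density $p_{\G'}$ depends only on $L'$ and is unchanged by relabelings that fix node $1$. Up to such relabelings, $L'$ is obtained by changing $k$ rows of $L$. A row is specified by at most $\Delta$ pairs consisting of a neighbor and a weight, so it has at most $(Nw)^\Delta$ possible values. Hence at most $(Nw)^{(\Delta+1)k}$ densities occur for a given $k$. The failure probability is at most
\[
\sum_{k\ge1}(Nw)^{(\Delta+1)k}e^{-Rk/(2A)}\le\sum_{k\ge1}(\eta/2)^k\le\eta.\qedhere
\]
\end{proof}

For real weights, rounding the weights is not enough, because eigenvectors are unstable when eigenvalues are close. We round the matrix $F$ instead, and count the possible outcomes algebraically. We use Warren's theorem in the following form~\cite{warren,alon}: if $m\ge v$, then $m$ real polynomials of degree at most $N$ in $v$ variables take at most $(8eNm/v)^v$ sign patterns in $\{-,0,+\}^m$. The likelihood step is the usual bracketing argument~\cite{ws}.

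\begin{theorem}\label{thm:real}
There is an absolute constant $C$ with the following property. For $R\ge1$ and $0<\eta<1$, there is an estimator $\hat\G\in\mathfrak G(N,\Delta,w)$, based on $R+1$ runs, such that for every $\G\in\mathfrak G(N,\Delta,w)$, with probability at least $1-\eta$,
\[
d(\G,\hat\G)^2\le C\Delta\Big(h+\frac{\Delta N\log(NRw/\eta)}{R}\Big).
\]
\end{theorem}

\begin{proof}
Put
\[
a=\frac{4N^2}{\eta},\qquad\zeta=\frac1{3N^{3/2}R},\qquad
\tau=\frac{\zeta}{Na\sqrt{\Delta w}},\qquad\gamma=1+\sqrt N\zeta .
\]

\emph{Scaling the modes.} The first run gives $\Lambda$ and an amplitude vector $y^0$. Let $b_\lambda$ be the largest integer power of two not exceeding $|y^0_\lambda|$. Call $\G'\in\mathfrak G(N,\Delta,w)$ a candidate if its audible spectrum is $\Lambda$ and every row of $\bar F'=\diag(b_\lambda)^{-1}F'$ has norm in $[1/a,a]$.

The true graph satisfies the lower bound, since $|y_\lambda^0|\le\sqrt{3N}\|f_\lambda\|$. For a unit vector $\theta$, the density of $\theta^Tx$ is at most $\sqrt N/(2\sqrt3)$, as one sees by conditioning on all coordinates except one with $|\theta_l|\ge N^{-1/2}$. Hence
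\[
\mathbb P(\|f_\lambda\|>ab_\lambda)\le\mathbb P(|y^0_\lambda|<2\|f_\lambda\|/a)\le\frac\eta{2N}.
\]
So $\G$ is a candidate with probability at least $1-\eta/2$. We condition on a first run for which this holds. (If there are no candidates, the estimator is arbitrary.)

For any candidate, $P'D'^{-1}$ is symmetric. Left eigenvectors for distinct eigenvalues are therefore orthogonal in the inner product defined by $D'^{-1}$. The diagonal entries of $D'$ lie in $[1,\Delta w]$, so $\|v^T\bar F'\|^2\ge\|v\|^2/(a^2\Delta w)$ for all $v$. The pseudoinverse thus satisfies
\begin{equation}\label{eq:pinv}
\|(\bar F')^+\|\le a\sqrt{\Delta w}.
\end{equation}

\emph{A finite list.} Call two candidates equivalent if they have the same edge set and corresponding entries of $\bar F'$ compare in the same way with every multiple of $\tau$ in $[-a,a]$. Corresponding entries then differ by at most $\tau$. If $\ell_\lambda$ are the Lagrange interpolation polynomials of the set $\Lambda$, every candidate satisfies $f'_\lambda=e_1^T\ell_\lambda(I-P')$. For a fixed edge set, the entries of $\bar F'$ are thus fixed polynomials of degree at most $N$ in the nonzero entries of $P'$, of which there are at most $\Delta N$. There are at most $N^{\Delta N}$ edge sets. Warren's theorem with $m=N^2\lceil2a/\tau+1\rceil$ bounds the number $J$ of classes by
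\[
\log J\le\Delta N\log(8eN^2m)\le C_2\Delta N\log(NRw/\eta),
\]
with $C_2$ absolute. Pick one representative of each class, and associate with it the density $p'$ of $\gamma F'x$. Let $\hat\G$ be a representative that maximizes $\prod_{r=1}^Rp'(y^r)$ over the remaining $R$ runs.

\emph{The likelihood bound.} Let $\G_*$ represent the class of $\G$, and let $p_*$ be its associated density. By \eqref{eq:pinv},
\[
F=F_*(I+K),\qquad K=\bar F_*^+(\bar F-\bar F_*),\qquad\|K\|\le a\sqrt{\Delta w}\,N\tau=\zeta .
\]
The map $I+K$ sends the cube into its dilation by $\gamma$, and $|\det(I+K)|\ge(1-\zeta)^N$. The density of $(I+K)x$ is therefore at most
\[
\Big(\frac{\gamma}{1-\zeta}\Big)^N\le e^{3N^{3/2}\zeta}=e^{1/R}
\]
times the density of $\gamma x$. Applying $F_*$ shows that the density $p$ of $Fx$ satisfies $p\le e^{1/R}p_*$ almost everywhere. The selected density $\hat p$ consequently has likelihood ratio at least $e^{-1}$ against $p$. By \eqref{eq:markov} and a union bound over the list, with probability at least $1-\eta/2$,
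\[
R\,\beta(p,\hat p)\le\log J+\tfrac12+\log(2/\eta).
\]
Proposition~\ref{prop:key} completes the proof.
\end{proof}

For many graphs, the condition $h=0$ holds at every node for almost all weights.

\begin{cor}\label{cor}
Fix $\Delta$, $w>1$ and $\varepsilon,\eta\in(0,1)$. Consider a connected graph of maximum degree at most $\Delta$ that is regular or has a perfect matching. For almost all weights in $[1,w]$ and every choice of listener, each of the following holds with probability at least $1-\eta$, up to relabeling.
\begin{enumerate}
\item From $O(\log N)$ runs, the listener obtains all but $\varepsilon N$ rows of $L$ with the correct support and with error at most $\varepsilon$.
\item From $O(N\log N)$ runs, it obtains the exact edge set.
\end{enumerate}
The implied constants depend only on $\Delta,w,\varepsilon,\eta$.
\end{cor}

\begin{proof}
In such a graph, every set of $k$ nodes has at least $k$ neighbors. By~\cite[Theorem~1]{li}, a connected graph with this property supports a symmetric matrix $H$ on its edges for which $e_1,He_1,\dots,H^{N-1}e_1$ are independent. Their determinant is then a nonzero polynomial in the entries of $H$. We may thus take $H$ positive on all edges, and scale it to have Perron eigenvalue one.

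Let $\phi>0$ be its Perron vector. The weights $W=\diag(\phi)H\diag(\phi)$ give $P=\diag(\phi)^{-1}H\diag(\phi)$. So the determinant with rows $e_1^TP^t$, $0\le t<N$, is a nonzero rational function of the weights, and $h=0$ almost everywhere. The same applies to each choice of listener.

A row with incorrect support has error at least $1/(\Delta w)$. The two claims therefore follow from Theorem~\ref{thm:real} by making $d^2$ smaller than $\varepsilon N\min\{\varepsilon,1/(\Delta w)\}^2$ and $(\Delta w)^{-2}$, respectively.
\end{proof}

\section{Examples and lower bounds}\label{sec:examples}
The bounds in this section hold even if the listener records each run forever.

\subsection{A chain of cells}
This example is a weighted form of Godsil--McKay switching~\cite{gm}. Put
\[
H=\begin{bmatrix}0&2&0&1\\2&0&1&0\\0&1&0&2\\1&0&2&0\end{bmatrix},\qquad
a=\begin{bmatrix}3\\1\\1\\1\end{bmatrix},\qquad
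b=\begin{bmatrix}0\\2\\2\\2\end{bmatrix}.
\]
Take $n\ge2$ and nodes called hubs, numbered $0,\dots,n$. Hub $0$ is the listener. Between hubs $i-1$ and $i$, place a cell of four nodes with weight matrix $H$. Given $\sigma\in\{0,1\}^n$, join cell $i$ to hubs $i-1$ and $i$ with weights $a$ and $b$, respectively, if $\sigma_i=0$. Exchange $a$ and $b$ if $\sigma_i=1$. This defines $\G_\sigma\in\mathfrak G_{\mathbb Z}(N,8,3)$ with $N=5n+1$.

\begin{prop}\label{prop:chain}
The graphs $\G_\sigma$ are cospectral and have $h=0$. Moreover:
\begin{enumerate}
\item If $\sigma$ is uniformly random, every estimator based on $R$ runs satisfies
\[
\mathbb P\big(\rho(\G_\sigma,\hat\G)=0\big)\le\exp(-n4^{-R}/2).
\]
Exact recovery with probability $1/2$ therefore requires $R\ge\log_4N-O(1)$.
\item If the initial values are instead independent and identically distributed Gaussian variables, the signal of the listener has the same law for all $\sigma$. Yet two of the graphs are at distance $\rho\ge n-1$.
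\end{enumerate}
\end{prop}

\begin{proof}
The symmetric orthogonal matrix $Q=\frac12\mathbf1\mathbf1^T-I$ fixes $\mathbf 1$, commutes with $H$ and exchanges $a$ and $b$. Let $Q_\sigma$ act by $Q^{\sigma_i}$ on cell $i$ and fix the hubs. The weighted degree is $12$ at the inner hubs and $6$ at all other nodes. Hence $P_\sigma=Q_\sigma P_0Q_\sigma$ and $F_\sigma=F_0Q_\sigma$, where the index $0$ denotes the zero word.

To prove $h=0$, it suffices to show that $P_0\psi=(z/6)\psi$ has no nonzero solution vanishing at hub $0$. Let $p_i$ be the value of $\psi$ at hub $i$, with $p_0=0$, and let $\psi_i$ be its restriction to cell $i$. The equations are
\begin{equation}\label{eq:cells}
(zI-H)\psi_i=p_{i-1}a+p_ib,\qquad m_izp_i=b^T\psi_i+a^T\psi_{i+1}.
\end{equation}
Here $m_0=m_n=1$, $m_i=2$ otherwise, and terms outside the chain are zero. The vectors
\[
\tfrac12(1,1,1,1),\quad\tfrac12(1,1,-1,-1),\quad\tfrac12(1,-1,-1,1),\quad\tfrac12(1,-1,1,-1)
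\]
are orthonormal eigenvectors of $H$, with eigenvalues $3,1,-1,-3$. In this basis, $a$ and $b$ have coordinates $(3,1,1,1)$ and $(3,-1,-1,-1)$.

If $z$ is an eigenvalue of $H$, the first equation in \eqref{eq:cells} forces $p_i=\pm p_{i-1}$. All $p_i$ then vanish, and each $\psi_i$ is a multiple of an eigenvector that is not orthogonal to $a$. The second equation gives $\psi_1=0$, $\psi_2=0$, and so on.

Otherwise, put $\alpha=9/(z-3)$ and $\alpha'=\frac1{z-1}+\frac1{z+1}+\frac1{z+3}$. Eliminating the $\psi_i$ gives
\[
m_i(z-\alpha-\alpha')p_i=(\alpha-\alpha')(p_{i-1}+p_{i+1}).
\]
If $\alpha\neq\alpha'$, all $p_i$ vanish by induction. If $\alpha=\alpha'$, they vanish unless $z=2\alpha$, that is, $z\in\{-3,6\}$. But $-3$ has been excluded, and $z=6$ gives $\alpha=3>\alpha'$. Thus all $p_i$ vanish, and $\psi=0$ by \eqref{eq:cells}.

For the first claim, note that distinct words give graphs with $\rho>0$. Indeed, the inner hubs are the nodes with at least six neighbors, and hub $i$ is at distance $2i$ from the listener. It has four neighbors at distance $2i+1$ exactly when $\sigma_{i+1}=0$. Exact recovery therefore requires guessing $\sigma$.

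Since $F_0$ is invertible, observing a run is equivalent to observing $Q_\sigma x$. Its hub coordinates carry no information about $\sigma$, and its cells give $n$ independent testing problems. The ball inscribed in a four-dimensional cube is invariant under $Q$ and occupies a fraction $\pi^2/32>1/4$ of the volume. With probability at least $4^{-R}$, all $R$ observations of cell $i$ lie in this ball. The two values of $\sigma_i$ are then equally likely. The best guess of $\sigma$ thus succeeds with probability at most $(1-4^{-R}/2)^n$.

For the second claim, the signal of $\G_\sigma$ started from $u(0)$ is the signal of $\G_0$ started from $Q_\sigma u(0)$. In the Gaussian case these two initial states have the same law, because $Q_\sigma$ is orthogonal and fixes $\mathbf 1$. Finally, $\G_0$ has $n-1$ nodes with seven neighbors, while the graph of an alternating word has none.
\end{proof}

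\subsection{A line graph with hidden modes}
The error proportional to $h$ in Theorem~\ref{thm:integer} cannot be removed by using more runs.

\begin{prop}\label{prop:hidden}
For $j\ge1$ and $N\ge8j$, there are two unweighted graphs in $\mathfrak G_{\mathbb Z}(N,7,1)$ with $h=5j$ that give the listener identical signals for every initial state. On one of them, any estimator has error $\rho\ge h/5$ with probability at least $1/2$.
\end{prop}

\begin{proof}
Start from a path with $N-5j$ nodes and the listener at position $1$. Replace each of the nodes at positions $2,5,\dots,3j-1$ by a group of six nodes, all joined to the two adjacent path nodes. Let each group form a hexagon in $\G$ and two disjoint triangles in $\G'$.

The row vectors that are constant on each group form a space of dimension $N-5j$ containing $e_1^T$. Both $P$ and $P'$ preserve this space and agree on it, so the signals coincide. The vectors $e_1^TP^t$, $0\le t<N-5j$, are independent, since each reaches one position further along the path than its predecessor. Hence $h=5j$.

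The graph $\G'$ contains $j$ disjoint cliques of size four, and $\G$ contains none. Under any relabeling, each of these cliques accounts for at least two incorrect rows. Thus $\rho(\G,\G')\ge2j$. By the triangle inequality, no output is at distance less than $j$ from both graphs.
\end{proof}

\section{Comparison with existing reconstruction methods}\label{sec:comparison}
Methods that recover an unknown topology from consensus or wave dynamics, such as~\cite{vw,tak}, observe all nodes. With partial observations, the method of~\cite{cou} finds a topology consistent with input and output data, while~\cite{mh,kz} recover spectral information. Recent work on inverse wave problems~\cite{mw} recovers wave speeds on a known graph under a zero forcing condition on the observed set. Theorems~\ref{thm:integer} and~\ref{thm:real} use one node of an unknown graph and no applied input.

Neither spectral nor second-order information can give these theorems. The $2^n$ graphs of Proposition~\ref{prop:chain} are conjugate by orthogonal matrices that fix the listener. They share their spectrum, their transfer function at the listener and the covariance of its signal. Algorithm~\ref{alg} nevertheless separates them in $O(\log N)$ runs.

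The idea of using non-Gaussianity to identify a linear structure comes from ICA~\cite{comon,fjk} and causal discovery~\cite{lingam}. Wasserstein distances were recently used in this setting in~\cite{jha,lap}. For sparse acyclic models in which every variable is observed, fewer samples than variables can suffice~\cite{wd}. Here the listener sees only global eigenvector coordinates. When $h=0$, it could estimate $F$ by ICA and use $P=F^{-1}TF$. However, estimating an unstructured $N\times N$ mixing matrix requires $\Omega(N)$ samples~\cite[Theorem~2.1]{ay}, and the formula is unavailable when $h>0$. Proposition~\ref{prop:key} avoids estimating an unstructured matrix. For fixed $\Delta$ and $w$, once $k$ exceeds a multiple of $h$, each run supplies evidence of order $k$ against a candidate with $k$ incorrect rows, and there are only $N^{O(k)}$ such candidates.

\section{Conclusions}\label{sec:conclusion}
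We have shown that the local DMD amplitudes in wave equation clustering determine far more than a cluster label. For bounded degrees and bounded integer weights, one node that observes every mode can reconstruct the whole graph from $O(\log N)$ runs. A node that misses $h$ modes can reconstruct all but $O(h)$ rows of the Laplacian. The first bound is optimal already for weights in $\{1,2,3\}$, and the second already for unweighted graphs. The initial distribution is essential: in the chain example, Gaussian values conceal a constant fraction of the rows that uniform values reveal.

Several questions remain open. Our estimators search over all candidates, and we do not know whether logarithmically many runs suffice for a polynomial-time method. Like the recovery result of~\cite{zks}, the analysis assumes exact snapshots, and measurement noise may make faint modes effectively hidden. The constants are large and have not been optimized. We also do not know whether the rate in Theorem~\ref{thm:real} is optimal.

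\end{document}
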